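# MAXIMAL ASSIGNMENTS FOR CONSTRAINT EXPRESSIONS OF BOUNDED RANK

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a truth assignment *maximal* for a weighted formula if, for every $k$, flipping $k$ randomly chosen variables does not increase the expected weight of the satisfied clauses. The approximation algorithm MAXMEAN\* for generalized satisfiability halts only at maximal assignments. We ask how rare they are and how hard they are to find.

For Boolean clauses of rank at most $r$, at least a fraction $c_r>0$ of all assignments is maximal, whatever the weights and the number $n$ of variables. The proof gives no explicit $c_r$. If at most half of the variables may be flipped and $n$ is large in terms of $r$, the worst-case fraction is $2^{-\Theta(r)}$.

For fixed $r$, a maximal assignment is found in deterministic polynomial time. A randomized algorithm turns any given assignment into a maximal one that is at least as good. For fixed $r$ its expected number of steps is polynomial in $n$ and has a bound independent of the weights.

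## 1. Introduction

The stopping rule of algorithm MAXMEAN\* is investigated. This algorithm, introduced in [Lieberherr (1982)] and analyzed in [Lieberherr/Vavasis (1983)], satisfies the fraction $\tau_\psi$ of the clauses that can be satisfied in every $\psi$-formula. One pass finds an assignment that is at least as good as the best of the averages $\mathrm{mean}_k(S)$, taken over the assignments with exactly $k$ ones. The formula is then renamed so that the new assignment becomes the all-zero assignment. Passes are repeated until they bring no gain.

The bound $\tau_\psi$ is reached in the first pass. The later passes achieve something else. The final assignment is at least as good as the average over *every* Hamming sphere centered at it. We call such an assignment maximal. The iteration was used as a local search method in [Hang et al. (2007)], to which we believe the term is due. Averages over spheres are also studied in [Sutton/Whitley/Howe (2012)].

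How special is a maximal assignment, and what does it cost to reach one? Ordinary local search suggests a pessimistic answer. A formula may have only one assignment that no single flip improves, and finding such an assignment is PLS-complete already for weighted MAX CUT [Schäffer/Yannakakis (1991)]. For weights written in binary, the evident bound on the number of passes of MAXMEAN\* is exponential.

We show that for Boolean clauses of bounded rank the answer is the opposite. A constant fraction of all assignments is maximal, and the same is true within the best one percent, or any other fixed share, of the assignments (Theorem 2.1). Moreover, any assignment can be improved to a maximal one in expected polynomial time (Theorem 5.1).

The closest earlier result is that a polynomial of degree $r$ on the cube is at least as large as its mean on a fraction $2^{-O(r)}$ of the points ([Alon/Gutin/Krivelevich (2004)]; see also [O'Donnell (2014), Chapter 9]). Its moment argument applies to any *one* sphere average. It does not control $n$ of them at the same point. Theorem 3.1 strengthens that result, with the same order $2^{-O(r)}$, from the mean to all noise averages at once. The maximal inequality of [Harrow/Kolla/Schulman (2014)] bounds the size of the largest sphere average. Our subject is the set on which it equals the function.

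Two ideas are borrowed. The first is that the maximal function of the heat flow is subharmonic wherever it exceeds the original function [Carneiro/Svaiter (2013)]. We use an approximate version for spheres. The second is the regularity lemma for polynomials of [Diakonikolas et al. (2014)], in the form given in [Kane (2014)].

## 2. Maximal Assignments

In this section we define maximal assignments, state the main theorem and collect some facts about sphere averages.

Truth values are written $\pm1$. Probabilities, expectations and norms refer to the uniform distribution on $\{\pm1\}^n$, and $g_+=\max(g,0)$. Let $S$ be a formula with weighted clauses of rank at most $r$, where $r\ge1$. Let $f(x)$ be the weight satisfied by $x$. Then
$$f=\sum_{|V|\le r}\hat f(V)\chi_V,\qquad \chi_V(x)=\prod_{v\in V}x_v .$$
We use nothing else about $f$. All our results hold for every real polynomial of degree at most $r$.

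Let $A_kf(x)$ be the average of $f$ over the points at Hamming distance exactly $k$ from $x$. This is $\mathrm{mean}_k$ of the formula renamed with respect to $x$. The assignment $x$ is **maximal** if
$$f(x)\ge A_kf(x)\qquad(k=0,1,\dots,n).$$
A pass of MAXMEAN\* started at $x$ reaches at least $\max_kA_kf(x)$. Hence the algorithm can exit only at a maximal assignment. (A pass may also improve a maximal assignment. We study the averaging condition only.)

**Theorem 2.1**

*For all $r\ge1$ and $\delta>0$ there is $c(r,\delta)>0$ with the following property. If $f$ has degree at most $r$, in any number of variables, and $\Pr[f\ge s]\ge\delta$, then*
$$\Pr[\,f(x)\ge s\text{ and }x\text{ is maximal}\,]\ge c(r,\delta).$$
*In particular at least the fraction $c_r=c(r,1)$ of all assignments is maximal.*

The proof is given in sections 3 and 4.

Let $g$ have degree at most $d$, where $d\ge 1$, and let $g^{=i}$ be its part of degree $i$. Put
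$$T_\rho g=\sum_i\rho^ig^{=i},\qquad Lg=-\sum_i i\,g^{=i},\qquad G=\sum_i|g^{=i}|.$$
The number $T_\rho g(x)$ is the expected value of $g$ when each variable of $x$ is flipped independently with probability $(1-\rho)/2$. For every function $w$ we have $Lw(x)=\frac12\sum_y(w(y)-w(x))$, summed over the neighbors $y$ of $x$. We use the Poincaré inequality $\operatorname{Var}w\le\mathbb E[w\cdot(-Lw)]$ and Bonami's inequality $\|g\|_4\le3^{d/2}\|g\|_2$ (see [O'Donnell (2014)]). The latter gives
$$\|G\|_4\le\Big(\sum_{i\le d}3^i\Big)^{1/2}\|g\|_2\le2^d\|g\|_2. \tag{1}$$

We have $A_k\chi_V=\kappa_{|V|}(1-2k/n)\chi_V$, where the normalized Krawtchouk polynomials are given by
$$\kappa_0=1,\qquad\kappa_1=\rho,\qquad \kappa_{i+1}=\rho\kappa_i+\frac{i}{n-i}(\rho\kappa_i-\kappa_{i-1}).$$
Thus maximality is easy to test. For *real* $t$ we define $A_tg=\sum_i\kappa_i(1-2t/n)g^{=i}$. Note that $A_{n-t}g(x)=A_tg(-x)$.

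Let $n\ge4d^2$, and let $e_i$ be the sum of the absolute values of the coefficients of $\kappa_i-\rho^i$. For $i<d$ the recurrence gives $e_{i+1}\le e_i+8i/n$ as long as $e_i,e_{i-1}\le1$. Hence $e_i\le4d^2/n\le1$ for $i\le d$. Write $\phi_x(\rho)=A_{(1-\rho)n/2}\,g(x)$. For $|\rho|\le1$ it follows that
$$|\phi_x(\rho)|\le2G(x),\qquad|\phi_x(\rho)-T_\rho g(x)|\le\frac{4d^2}{n}G(x), \tag{2}$$
$$\Big|\sum_i i\,\kappa_i(\rho)g^{=i}(x)-\rho\,\phi_x'(\rho)\Big|\le\frac{4d^3}{n}G(x). \tag{3}$$

## 3. Explicit Bounds

In this section we determine the order of the worst-case fraction when at most half of the variables may be flipped.

**Theorem 3.1**

*There is an absolute constant $C$ such that the following hold for every $f$ of degree at most $r$.*

*(i) If $n\ge2^{Cr}$, at least the fraction $2^{-Cr}$ of all $x$ satisfies $f(x)\ge A_kf(x)$ for all $k\le n/2$. If also $f(-x)=f(x)$ for all $x$, as for MAX CUT and SET SPLITTING, these assignments are maximal.*

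*(ii) For every $n$, at least the fraction $2^{-Cr}$ of all $x$ satisfies $f(x)\ge T_\rho f(x)$ for all $\rho\in[0,1]$.*

Only the value of $C$ can be improved. For a single conjunction of $r$ variables, with $n\ge2r$, both fractions equal $2^{-r}$.

The first lemma says that if a polynomial is essentially nonpositive, then most points with a definitely negative value have only definitely negative averages.

**Lemma 3.2**

*Let $g$ have degree at most $d$, with $\|g\|_2\le1$ and $n\ge4d^2$. Let $0<\beta\le1$, $1/n\le\varepsilon\le1$ and $\mathbb Eg_+\le\varepsilon$. Then*
$$\Pr\Big[g(x)\le-\beta\ \text{ and }\max_{0\le t\le n/2}A_tg(x)\ge-\varepsilon\Big]\le(2^d+21d^2)\,\varepsilon^{1/8}/\beta .$$

*Proof.* By (1), the points with $G>\varepsilon^{-1/8}$ have probability at most $2^d\varepsilon^{1/8}$. Let $x$ be any other point of the event. By (2),
$$\max_{0\le\rho\le1}T_\rho g(x)\ge-\varepsilon-4d^2\varepsilon^{7/8}.$$
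This maximum is attained at an endpoint or at a critical point, and the second derivative in $\rho$ is at most $d^2G(x)$ in absolute value. Put $K=\lceil\varepsilon^{-1/4}\rceil$ and $\theta=6d^2\varepsilon^{3/8}$. Then $T_\rho g(x)\ge-\theta$ for one of the $K+1\le3\varepsilon^{-1/4}$ values $\rho=0,1/K,\dots,1$.

Fix such a $\rho$. Let $B=\{g\le-\beta,\ T_\rho g\ge-\theta\}$ and $p=\Pr[B]$. We have $g\le g_+-\beta1_B$ and $0\le T_\rho1_B\le1$. Since $\rho\ge0$, the Fourier expansion gives $\mathbb E[1_BT_\rho1_B]\ge p^2$. Therefore
$$-\theta p\le\mathbb E[1_BT_\rho g]=\mathbb E[g\,T_\rho1_B]\le\varepsilon-\beta p^2 .$$
So $p\le\theta/\beta+\sqrt{\varepsilon/\beta}\le7d^2\varepsilon^{3/8}/\beta$. Now sum over $\rho$. ∎

**Proposition 3.3**

*There is an absolute constant $C$ with the following property. Let $g$ have degree at most $d$, with $\|g\|_2\le1$ and $\Pr[g\ge\gamma]\ge\gamma>0$. Assume one of*

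*(a) $I=[0,n/2]$ and $\Pr[g\le0]\ge\gamma$;*

*(b) $I=[0,n]$ and $\Pr[g(x)\le0\text{ and }g(-x)\le0]\ge\gamma$.*

*Put $\lambda=2^d/\gamma$. If $n\ge\lambda^C$, then the set*
$$\Sigma=\{x:\ g(x)>0\text{ and }g(x)\ge A_tg(x)\text{ for all }t\in I\}$$
*has probability at least $\lambda^{-C}$.*

*Proof.* Let $u=\max_{t\in I}A_tg$ and $w=u_+$. Then $g\le w\le2G$. In case (b), $u(-x)=u(x)$. We estimate $\operatorname{Var}w$ from both sides.

*Upper bound.* Suppose $w(x)>0$, and let $\rho$ be such that $w(x)=\phi_x(\rho)$, with $(1-\rho)n/2\in I$. Since $w(y)\ge\phi_y(\rho)$ for all $y$, with equality at $x$,
$$-Lw(x)\le\sum_ii\,\kappa_i(\rho)g^{=i}(x).$$
If $\rho=\pm1$, then $x$ or $-x$ lies in $\Sigma$, and the right side is at most $dG(x)$. Otherwise $\rho=0$ or $\rho$ is an interior maximum. Then $\rho\phi_x'(\rho)=0$, and by (3) the right side is at most $4d^3G(x)/n$. The Poincaré inequality, Cauchy–Schwarz and (1) give
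$$\operatorname{Var}w\le2d\,\mathbb E[G^21_{\Sigma\cup-\Sigma}]+\frac{8d^3}{n}\mathbb EG^2\le4^d\Big(2d\sqrt{2\Pr[\Sigma]}+\frac{8d^3}{n}\Big). \tag{4}$$

*Lower bound.* Put $\varepsilon=\max((\operatorname{Var}w)^{1/3},1/n)$. We claim that $\varepsilon\ge\lambda^{-O(1)}$, so we may assume $\varepsilon<\gamma^2$. Let $m=\mathbb Ew$. Then $m\ge\gamma^2$. By Chebyshev's inequality, $u\ge m-\varepsilon$ outside a set of probability $\varepsilon$. Also
$$\mathbb E(g-m)_+\le\mathbb E|w-m|\le\varepsilon .$$
Apply Lemma 3.2 to $(g-m)/(1+m)$, with $\beta=m/(1+m)\ge\gamma^2/2$. If $x$ lies in the event assumed in (a) or (b) and $u(x)\ge m-\varepsilon$, then $x$ or $-x$ lies in the event of that lemma. Thus
$$\gamma\le\varepsilon+4(2^d+21d^2)\,\varepsilon^{1/8}/\gamma^2,$$
which proves the claim.

For $C$ large the claim forces $\operatorname{Var}w\ge\lambda^{-O(1)}$, and then (4) gives $\Pr[\Sigma]\ge\lambda^{-O(1)}$. ∎

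*Proof of Theorem 3.1.* We may assume $\mathbb Ef=0$ and $\|f\|_2=1$. The inequalities of Hölder and Bonami give $\|f\|_1\ge3^{-r}$. So the positive and negative parts of $f$ both have mean at least $3^{-r}/2$. By Cauchy–Schwarz, each is at least $3^{-r}/4$ with probability at least $9^{-r}/16$. Proposition 3.3(a) with $\gamma=9^{-r}/16$ proves (i).

For (ii), add unused variables until there are $n'$ in all. The set $\Sigma$ depends only on the original variables, so one and the same set occurs for infinitely many $n'$. Let $n'\to\infty$ and use (2). ∎

## 4. Density of Maximal Assignments

In this section we prove Theorem 2.1. The difficulty is that the largest average over *all* radii can be constant, as it is for $f=x_1$. Terms with arbitrarily small weights may then decide which assignments are maximal. We find the scale on which the decision is made, and discard the parts of the cube where $f$ is very negative on that scale.

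We prove slightly more, in order to derandomize later. Put
$$D(n,j)=\{0,1,\dots,n\}\cup[j,n-j],\qquad M_jf=\max_{t\in D(n,j)}A_tf ,$$
where the interval is empty if $2j>n$. A point with $f(x)=M_jf(x)$ is maximal.

**Theorem 4.1**

*For all $r\ge1$ and $\delta>0$ there is an integer $j\ge1$ such that, whenever $f$ has degree at most $r$ and $\Pr[f\ge s]\ge\delta$,*
$$\Pr[\,f(x)\ge s\text{ and }f(x)=M_jf(x)\,]\ge1/j .$$

### 4.1 Restrictions

Call a polynomial $\tau$-regular if the influence of every variable is at most $\tau$ times its variance. We quote three facts about a polynomial $p$ of degree at most $e$. The numbers refer to the arXiv version of [Kane (2014)].

- **(R)** For $0<\tau<1/4$ there is a decision tree, of depth bounded in terms of $e$ and $\tau$, with the following property. With probability at least $1-\tau$, the restriction of $p$ to a random leaf either is $\tau$-regular or has one sign on a fraction at least $1-\tau$ of that leaf (Proposition 15).
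- **(A)** If $p$ is nonconstant and $\tau$-regular, then $\Pr[|p|\le\tau\|p\|_2]=O(e\tau^{1/(8e)})$. This combines [Carbery/Wright (2001)] with [Mossel/O'Donnell/Oleszkiewicz (2010)] (Lemma 8 and Theorem 12).
- **(P)** $\Pr[|p|\ge\|p\|_2/2]\ge9^{-e}/2$ (Corollary 7).

**Lemma 4.2**

*For all $d$ and $\eta>0$ there is $K$ with the following property. If $g$ has degree at most $d$ and $\Pr[|g|\le1]\ge\eta$, then fixing at most $K$ variables suitably gives a polynomial of $L^2$ norm at most $K$.*

*Proof.* Apply (R) to $p=g^2-2$, with $\tau$ small in terms of $d$ and $\eta$. Some leaf satisfies one of the two alternatives of (R) and has $|g|\le1$ on a fraction at least $\eta/2$ of its points. We work on this leaf.

If $p$ almost always has one sign, that sign is negative, and (P) gives $\|g\|_2\le2\sqrt2$. Otherwise $p$ is nonconstant and $\tau$-regular. Since $|p|\le2$ with probability at least $\eta/2$, (A) gives $\|p\|_2\le2/\tau$. Hence $\|g\|_2^2\le2+2/\tau$. ∎

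### 4.2 Scales

We now consider *sequences* of polynomials of bounded degree whose number $n$ of variables tends to infinity. The index is suppressed. All limits are taken along one fixed nonprincipal ultrafilter. So every real sequence has a limit in $[-\infty,\infty]$, and a sequence with finitely many values may be treated as constant. "With high probability" means that the probability has limit 1. Put
$$\pi(g)=\sup_{C>0}\ \lim\Pr[|g|\le C].$$
We say that a sequence $g$ of functions

- is *bounded* if $\lim\|g\|_2<\infty$;
- *escapes* if $\pi(g)=0$;
- *sinks* if $\lim\Pr[g\ge-C]=0$ for every $C$.

A bounded sequence has $\pi=1$. Adding a bounded sequence affects neither $\pi$ nor any of the three properties.

A *splitting* of $g$ is a sequence of lists of $q$ variables, where $q$ is a constant. Its *leaves* are the $2^q$ sequences $g_a$, $a\in\{\pm1\}^q$, obtained by fixing these variables. Each of the three properties passes from $g$ to its leaves, and $\pi(g)$ is the average of the $\pi(g_a)$.

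**Lemma 4.3**

*Let $g$ have degree at most $d$.*

*(i) If $g$ does not escape, it has a splitting with a bounded leaf. In any splitting with a bounded leaf, every leaf is the sum of a bounded sequence and a sequence of degree less than $d$.*

*(ii) There is a splitting of $g$ in which every leaf is bounded or escapes.*

*(iii) If $\sigma_1\le\sigma_2\le\cdots$ are sequences of positive numbers, then $\pi(g/\sigma_k)$ is constant for all large $k$.*

*Proof.* The first claim of (i) is Lemma 4.2, applied to $g/C$ for a suitable constant $C$. All leaves of a splitting have the same part of degree $d$, namely the sum of the terms of $g$ of degree $d$ that avoid the fixed variables. If one leaf is bounded, so is this part. This proves the second claim.

We prove (ii) and (iii) by induction on $d$, starting from the zero polynomial, which we give degree $-1$.

For (ii), we may assume that $g$ does not escape. Split it as in (i), and apply the induction hypothesis to the part of lower degree in each leaf. Then split $g$ by all the variables used.

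For (iii), we may assume that some $g/\sigma_k$ does not escape. By (i) we can write each leaf as $h+g_a'$, where $h/\sigma_k$ is bounded and $g'_a$ has degree less than $d$. For $l\ge k$, the number $\pi(g/\sigma_l)$ is the average of the $\pi(g_a'/\sigma_l)$. These are eventually constant by induction. ∎

Averages decompose along a splitting. Write $x=(a,y)$, let $e(a,b)$ be the Hamming distance, and let $(t)_e=t(t-1)\cdots(t-e+1)$. Then
$$A_tg(a,y)=\sum_b\frac{(t)_{e}\,(n-t)_{q-e}}{(n)_q}\;A_{t-e}\,g_b(y),\qquad e=e(a,b). \tag{5}$$
For integers $0\le t\le n$ this follows by conditioning on the $q$ variables. Both sides are polynomials of bounded degree in $t$, so for large $n$ it holds for all $t$. Let $t\in D(n,\ell)$ with $\ell\ge q$. Then the weights in (5) are nonnegative, and $t-e\in D(n-q,\ell-q)$ whenever the weight is nonzero.

Suppose that every leaf of a splitting of $g$ is bounded or sinks. The *truncation* $g^*$ is obtained by replacing each sinking leaf by the constant $-1$. It is bounded, and its degree exceeds that of $g$ by at most $q$.

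**Lemma 4.4**

*Let $\ell$ be a sequence of integers tending to infinity.*

*(i) If $g$ sinks, then $M_\ell g$ sinks.*

*(ii) If $g^*$ is a truncation of $g$, then with high probability $A_tg(x)\le A_tg^*(x)$ for all $t\in D(n,\ell)$.*

*Proof.* By (5), the conclusion of (ii) holds as soon as $M_{\ell-q}\,g_b$ sinks for every sinking leaf $g_b$. So it suffices to prove (i). We use induction on the degree $d$, for all $\ell$ at once. The zero polynomial does not sink.

Suppose that $g$ sinks and $M_\ell g$ does not. By the symmetry $A_{n-t}g(x)=A_tg(-x)$, there are constants $C,\eta>0$ such that the event
$$H=\{x:\ A_tg(x)\ge-C\text{ for some }t\in D(n,\ell)\text{ with }t\le n/2\}$$
has limiting probability greater than $\eta$. Let $-\sigma$ be the largest number with $\Pr[g\ge-\sigma]\ge\eta$. Then $\sigma\to\infty$. The sequence $h=g/\sigma$ is negative with high probability, does not escape, and satisfies $\Pr[h>-1]<\eta$.

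Split $h$ as in Lemma 4.3(ii). Some leaf is bounded, and the escaping leaves sink. By Lemma 4.3(i), a sinking leaf is a sum $h'+h''$, where $h'$ is bounded and $h''$ sinks and has degree less than $d$. Now $M_{\ell-q}h'$ is bounded by (1) and (2), and $M_{\ell-q}h''$ sinks by induction. So $M_{\ell-q}(h'+h'')$ sinks. Therefore the conclusion of (ii) holds for $h$ and its truncation $h^*$.

Apart from a set of probability tending to zero, every $x\in H$ with $h(x)\le-1$ thus satisfies
$$h^*(x)\le-1\qquad\text{and}\qquad\max_{0\le t\le n/2}A_th^*(x)\ge-C/\sigma .$$
Since $h^*$ is bounded and is negative with high probability, $\mathbb Eh^*_+\to0$. Apply Lemma 3.2 to a fixed positive multiple of $h^*$, with $\beta$ fixed and $\varepsilon\to0$. It shows that the displayed event has probability tending to zero. Hence $\lim\Pr[H]\le\eta$, a contradiction. ∎

### 4.3 Proof of Theorem 4.1

We may assume $\delta\le1/4$. Suppose that for every $j$ there is a counterexample $(n,f,s)$, and regard these as a sequence indexed by $j$. Then $n\to\infty$. Indeed, if $j>2^n$, then $D(n,j)$ consists of integers, and a global maximum of $f$ alone gives probability $2^{-n}>1/j$.

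Raising $s$ preserves a counterexample as long as $\Pr[f\ge s]\ge\delta$. So we raise it as far as possible and subtract it from $f$. Now
$$s=0,\qquad\Pr[f>0]<\delta\le\Pr[f\ge0].$$
Let $\eta=\lim\Pr[f>0]$. In both of the following cases we show that $\Pr[f\ge0,\ f=M_jf]$ has a positive limit. This is a contradiction, since that probability is less than $1/j$.

*Case 1: $\eta=0$.* Rescale $f$ so that its nonzero values have absolute value at least $j2^n$. Split it as in Lemma 4.3(ii). The bounded leaves vanish identically, and the escaping leaves sink. So every leaf of $f^*$ is the constant $0$ or $-1$. By (5) and Lemma 4.4(ii), $M_jf\le0$ with high probability. Hence the limit is at least $\delta$.

*Case 2: $\eta>0$.* For $k\ge2$ let $\sigma_k$ be the largest number with $\Pr[f\ge\sigma_k]\ge\eta/k$. These numbers are positive and nondecreasing in $k$. By Lemma 4.3(iii), choose $k$ such that $\pi(f/\sigma_l)=\pi(f/\sigma_k)$ for all $l\ge k$. Rescale so that $\sigma_k=1$, and split $f$ by $q$ variables as in Lemma 4.3(ii).

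Let $l\ge k$. The bounded leaves stay bounded after division by $\sigma_l$. Since $\pi$ does not change, every escaping leaf $f_a$ still escapes after this division. So for every $C$,
$$\lim\Pr[f_a\ge-C]=\lim\Pr[f_a>\sigma_l]\le2^q\eta/l .$$
As $l$ is arbitrary, $f_a$ sinks.

The truncation $f^*$ is therefore defined. It satisfies
$$\lim\Pr[f^*\ge1]\ge\eta/k,\qquad\Pr[f^*>0]\le1/4 .$$
By the second inequality, $f^*(x)\le0$ and $f^*(-x)\le0$ hold together with probability at least $1/2$. Proposition 3.3(b) applies to a fixed positive multiple of $f^*$, with $d$ and $\gamma$ fixed. It gives a set of positive limiting probability on which $f^*>0$ and $f^*\ge A_tf^*$ for all $t\in[0,n]$. On this set $f=f^*$. By Lemma 4.4(ii), $f=M_jf$ on this set, apart from a subset of probability tending to zero. ∎

Theorem 2.1 follows with $c(r,\delta)=1/j$.

**Corollary 4.5**

*Fix $r$ and $\delta>0$. In deterministic time polynomial in $n$ one can compute a list of assignments, depending only on $n$, with the following property. Whenever $f$ has degree at most $r$ and $\Pr[f\ge s]\ge\delta$, the list contains a maximal $x$ with $f(x)\ge s$.*

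*Proof.* Take $j$ from Theorem 4.1. For $n<2j$ list all assignments. Otherwise
$$D(n,j)=\{0,\dots,j\}\cup[j,n-j]\cup\{n-j,\dots,n\}.$$
So the event in Theorem 4.1 is a first-order condition over the reals, of a form depending only on $r$ and $j$. Its free variables are $n$, $s$ and the coefficients of the polynomial $t\mapsto A_tf(x)$. These coefficients have degree at most $r$ in $x$.

By the Tarski–Seidenberg theorem, the event is a Boolean combination of conditions $p_i(x)>0$, $1\le i\le b$. Here $b$ and the degrees of the $p_i$ are bounded in terms of $r$ and $j$. After subtracting small constants we may assume that no $p_i$ has a zero on the cube. The indicator of the event is then a linear combination of the $2^b$ functions $\operatorname{sgn}\prod_{i\in V}p_i$, with coefficients in $[-1,1]$.

Theorem 1.2 of [Meka/Zuckerman (2013)] gives a polynomial-time generator with seed length $2^{O(e)}\varepsilon^{-8e-3}\log n$ that preserves, within $\varepsilon$, the expected sign of every polynomial of degree at most $e$. Take $\varepsilon=2^{-b-1}/j$ and list all its outputs. At least the fraction $1/(2j)$ of them lies in the event. ∎

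Testing the members of the list finds a maximal assignment in deterministic polynomial time. With $\delta=9^{-r}/16$ we may also require $f(x)\ge\mathbb Ef$.

## 5. Efficient Improvement of a Given Assignment

MAXMEAN\* keeps whatever its earlier passes have gained. Sampling does not, since the good assignments may be exponentially rare. In this section we obtain both maximality and the value of any given assignment. Put
$$N=\sum_{i\le r}\binom ni,\qquad \Lambda=2^{r+2}n,\qquad T=180Nn^4 .$$

**Algorithm MAXWALK**

Input: a weighted formula with value function $f$, and an assignment $x_0$.

Output: a maximal assignment $x$ with $f(x)\ge f(x_0)$.

```
best := x0;
loop                                            {one round}
   z := a uniformly random assignment;
   if z is maximal and f(z) >= f(x0) then return z;
   x := best;
   repeat T times
      if x is maximal then
         if f(x) >= f(x0) then return x else end this round;
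      k := the least radius that maximizes A_k f(x);
      x := a uniformly random point at distance k from x;   {one move}
      if f(x) > f(best) then best := x
end
```

**Theorem 5.1**

*For Boolean clauses of rank at most $r$, arbitrary weights and any $x_0$, the expected number of moves and tests made by MAXWALK is at most $C_r\,n^{O(r)}$, where $C_r$ depends only on $r$. For fixed $r$ and weights written in binary, the expected running time is polynomial.*

Starting from the result of one pass of MAXMEAN\*, we thus obtain a maximal assignment that satisfies at least the fraction $\tau_\psi$ of the weight.

For the proof, let $\omega(x,k)$ be the largest value of $|f(y)-A_kf(x)|$ over the points $y$ at distance $k$ from $x$.

**Lemma 5.2**

*A random point $y$ at distance $k$ from $x$ satisfies $f(y)\ge A_kf(x)+\omega(x,k)/(4N)$ with probability at least $1/(4N)$.*

*Proof.* Put $g=f-A_kf(x)$ and $\omega=\omega(x,k)$, and take expectations on the sphere. We may assume $\omega>0$. The polynomials of degree at most $r$ on the sphere form a space of dimension at most $N$. It is invariant under a transitive group, so the squares of an orthonormal basis add up to the dimension at every point. By Cauchy–Schwarz,
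$$\omega^2\le N\,\mathbb Eg^2\le N\omega\,\mathbb E|g|=2N\omega\,\mathbb Eg_+ .$$
On the other hand $\mathbb Eg_+\le\omega/(4N)+\omega\Pr[g\ge\omega/(4N)]$. ∎

**Lemma 5.3**

*Let $n\ge r$ and $\Omega=\max f-\min f>0$. Let $F$ be the set of $x$ such that $\omega(x,k)<\Omega/(3N\Lambda^{r-1})$ for some $k$ with $r\le k\le n-r$. Then $F=-F$ and*
$$\Pr[F]\le(1-2^{-r})^{\lfloor n/r\rfloor-1}.$$

*Proof.* The symmetry follows from $\omega(x,k)=\omega(-x,n-k)$. Choose a nonempty $V$ that maximizes $|\hat f(V)|\Lambda^{|V|}$, and put $d=|V|$ and $\alpha=|\hat f(V)|$. Then $|\hat f(W)|\le\alpha\Lambda^{d-|W|}$ for all nonempty $W$. Hence $\Omega\le2N\Lambda^{r-1}\alpha$, and the threshold defining $F$ is at most $2\alpha/3$.

Take $\lfloor n/r\rfloor-1$ disjoint sets $B$ of size $d$ outside $V$. For each of them, pair the elements of $B$ with those of $V$, and put
$$P_B=\sum_W(-1)^{|W\cap B|}\hat f(W)\chi_W ,$$
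where $W$ runs over the $2^d$ sets consisting of one element of each pair. Fix the variables in $V$. The mean of $P_B$ over the variables in $B$ is then $\pm\alpha$. So $|P_B|\ge\alpha$ with probability at least $2^{-d}$, independently for the different sets $B$. It remains to show that $|P_B(x)|\ge\alpha$ implies $x\notin F$.

Let $r\le k\le n-r$. Flip in $x$ a fixed set of $k-d$ variables outside $V\cup B$, and one variable of each pair. This gives $2^d$ points $y$ at distance $k$. Average $f(y)-A_kf(x)$ over them, with the sign $(-1)^m$, where $m$ variables of $V$ were flipped.

Only the sets $W$ that meet every pair exactly once contribute. Those of size $d$ contribute $P_B(x)$. The larger ones contribute at most
$$\sum_{i\ge1}2^dn^i\alpha\Lambda^{-i}\le\alpha/3$$
in absolute value. Hence $\omega(x,k)\ge2\alpha/3$. ∎

**Lemma 5.4**

*Let $c(-x)=c(x)$, $0\le c\le2n^2$ and $\mathbb Ec\le1/2$. Consider a process that, until it stops, moves from its position $x$ to a uniformly random point at some distance $k\ge1$ with $\min(k,n-k)^2\le c(x)$. If it never uses $k=n$ twice in succession, then its expected number of moves is at most $9n^4$.*

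*Proof.* Put
$$h=\frac n2\int_0^1(T_\rho c-\mathbb Ec)\,\frac{d\rho}{\rho}.$$
The Fourier expansion shows that $h-A_1h=c-\mathbb Ec$ and $h(-x)=h(x)$. The operator $T_\rho$ resamples all variables with probability at least $1-n\rho$. So $|T_\rho c-\mathbb Ec|\le2n^3\rho$ and $|h|\le n^4$.

Consider a move with $k\ne n$, and let $k'=\min(k,n-k)$. Run the simple random walk $Y_0=x,Y_1,\dots$ until the first time $\tau$ at which its distance from $x$ is $k'$. By symmetry $Y_\tau$ is uniform on that sphere. Before time $\tau$ the distance is below $n/2$, so its square grows by at least 1 per step in expectation. Hence $\mathbb E\tau\le k'^2$. By optional stopping,
$$h(x)-A_kh(x)=h(x)-A_{k'}h(x)=\mathbb E\sum_{i<\tau}\big(c(Y_i)-\mathbb Ec\big)\ge c(x)-k'^2/2\ge1/2 .$$
A move with $k=n$ does not change $h$. So there are at most $4n^4$ moves with $k\neq n$ in expectation, and at most $8n^4+1$ in all. ∎

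*Proof of Theorem 5.1.* Let $U=\{x:f(x)\ge f(x_0)\}$. If $\Pr[U]\ge1/(8r^2)$, then by Theorem 2.1 the sample $z$ ends the algorithm in each round with a probability bounded below in terms of $r$. The same holds if $n$ is bounded in terms of $r$, since $z$ may be a global maximum. So assume that $\Pr[U]<1/(8r^2)$ and that $n$ is large. By Lemma 5.3 we may assume $n^2\Pr[F]\le1/4$ for every nonconstant $f$.

*Reduction of the weights (for the analysis only).* The algorithm depends on $f$ only through the signs of the numbers $A_kf(x)-A_lf(y)$. After multiplication by $(n)_r$, these are linear forms in the $N$ coefficients of $f$, with integer coefficients of absolute value at most $2n^r$. Require each form to be $=0$, $\ge1$ or $\le-1$ according to its sign. A multiple of $f$ satisfies this system. By Cramer's rule it therefore has an integer solution with entries at most $N!(2n^r)^N$ in absolute value.

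We replace $f$ by this solution and add a constant so that $f(x_0)=1$. Now $f$ is integer-valued, $U=\{f>0\}$, $\min f\le 0$ and $\log\Omega=O_r(N\log n)$.

*One round.* Let $s=f(\mathit{best})$ at the start of a round, so $1\le s\le\Omega$. Put
$$Q=24N^2\Lambda^{r-1},\qquad\Delta=s/Q .$$
Call $x$ *live* if $f(x)>s-\Delta$. Live points lie in $U$. Call a live point *good* if it is maximal, or if the move from it reaches a value at least $s+\Delta$ with probability at least $1/(4N)$.

Let $x$ be live but not good, and let $k$ be the radius chosen at $x$. We have $A_kf(x)>f(x)>s-\Delta$. By Lemma 5.2 we also have $A_kf(x)+\omega(x,k)/(4N)<s+\Delta$. Therefore
$$\omega(x,k)<8N\Delta\le\frac{\Omega}{3N\Lambda^{r-1}},\qquad f<s+(8N+1)\Delta\ \text{ on the chosen sphere.} \tag{6}$$
In particular $\min(k,n-k)<r$ or $x\in F$.

Run the walk from $\mathit{best}$, without the limit $T$, until it is at a good point or at a point that is not live. Lemma 5.4 applies with
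$$c=r^21_{U\cup-U}+n^21_F ,$$
because $\mathbb Ec\le1/4+1/4$, and because a move with $k=n$ strictly increases $f$ and so cannot be repeated at once. Thus the walk stops after at most $9n^4$ moves in expectation. It makes $T$ or more moves with probability at most $1/(20N)$.

Until it stops, $(f(x)-s+\Delta)_+$ is a submartingale. It starts at $\Delta$, it is at most $10N\Delta$ by (6), and it vanishes at points that are not live. So the walk stops at a good point with probability at least $1/(10N)$. It does so after fewer than $T$ moves with probability at least $1/(20N)$.

Hence, with probability at least $1/(80N^2)$, the round either returns an answer or multiplies $f(\mathit{best})$ by at least $1+1/Q$. The second outcome can occur only $O(Q\log(2\Omega))$ times. The expected number of moves and tests is therefore $O_r(N^3QT\log n)$, as claimed. ∎

## Conclusion

For Boolean constraints of bounded rank, the stopping condition of MAXMEAN\* is met by a constant fraction of all assignments. By Chebyshev's inequality, some maximal assignment lies within $O_r(1)$ standard deviations of the mean. So maximality by itself certifies little more than a random assignment does. On the other hand, it can be added to any performance guarantee, such as $\tau_\psi$, in expected polynomial time.

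Several questions remain. The proof of Theorem 2.1 uses compactness and gives no explicit constant. We do not know whether the bound $2^{-O(r)}$ of Theorem 3.1 holds for all radii and all $n$. We have not bounded the number of passes of MAXMEAN\* itself, and we do not know a deterministic version of Theorem 5.1. Variables with more than two values are not treated.
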